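# Sharp Bayesian adaptive estimation with sieve priors: from $\log n$ to $\log\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best adaptive rate of posterior contraction that can be obtained by randomly truncating a sequence of independent coefficients. For Sobolev classes in general models, Arbel, Gayraud and Rousseau obtained the rate $(\log n/n)^{\beta/(2\beta+1)}$. We extend their theorem to arbitrary coefficient laws and show that a prior of the same form, free of $n$, attains $(\log\log n/n)^{\beta/(2\beta+1)}$. No such prior does better in $l^2$ loss, except on a null set of values of $\beta$. If the scale of the coefficients may depend on the truncation level or on $n$, the exact minimax rate is attained. The results apply to density estimation, regression and nonlinear autoregression, with no boundedness constraint on the prior. In the white noise model we also find the optimal constant.

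## 1 Introduction

A common way to put a prior on a curve is to expand it in a basis, draw the number of terms, and then draw the coefficients independently. These *sieve priors* were studied by Zhao (2000) and Shen and Wasserman (2001). They adapt to unknown smoothness, but their known adaptive rates lose a power of $\log n$. This paper determines how much of that loss is necessary.

Let $X^n$ have density $p_\theta=p^{(n)}_\theta$, with $\theta\in\Theta\subset l^2$. We assume that $\Theta$ contains the spaces $\Theta_k\simeq\mathbb R^k$ of sequences vanishing after index $k$. A sieve prior is
$$\Pi=\sum_{k\ge1}\pi(k)\Pi_k,\qquad \Pi_k=G_{1k}\otimes\dots\otimes G_{kk}\ \text{ on }\Theta_k,\tag{1}$$
where $\pi$ and the $G_{jk}$ are arbitrary probability laws. We call it *nested* if $G_{jk}=G_j$ does not depend on $k$, and *fixed* if it does not depend on $n$. The standard nested case is
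$$dG_j(y)=\tau_j^{-1}g(y/\tau_j)\,dy.\tag{2}$$

Arbel, Gayraud and Rousseau (2013), henceforth AGR, proved a contraction theorem for (2) in general models, for densities $g$ with tails of exponential type. Over Sobolev balls its best rate is $(\log n/n)^{\beta/(2\beta+1)}$. The logarithm also appears in Rivoirard and Rousseau (2012), Shen and Ghosal (2015) and Rousseau and Szabó (2020). The last authors trace it to the BIC-type penalty in the marginal likelihood. Independent heavy-tailed coefficients without truncation also adapt up to logarithms (Agapiou and Castillo, 2024; Agapiou, Castillo and Egels, 2026). For such coordinatewise procedures the logarithm cannot be avoided (Cai, 2008).

Exact rates have been obtained with other priors. Belitser and Ghosal (2003) and Ghosal, Lember and van der Vaart (2008) mix over a discrete set of smoothness values. In white noise, Hoffmann, Rousseau and Schmidt-Hieber (2015) use blocks, and Yano and Komaki (2016) use scales depending on $n$ and $k$. Van Waaij and van Zanten (2017) add a common random scale, which removes the logarithm on a bounded range of $\beta$. The closest general result is that of Gao and Zhou (2016) for block priors. It requires the loss to be equivalent to the $l^2$ distance on the support of the prior. In density estimation their prior is therefore conditioned on an $l^1$ ball, which restricts adaptation to $\beta>1/2$ and to radii below a preassigned bound.

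We prove the following results.

* The main theorem of AGR extends to all priors (1), and a fixed prior of the form (2) then contracts at the rate $(\log\log n/n)^{\beta/(2\beta+1)}$ (Theorems 1 and 2).
* No fixed nested prior improves on this rate, whatever $\pi$ and the $G_j$ are (Theorem 3). In white noise the upper and lower bounds agree, including the constant (Theorems 4 and 5).
* If either "fixed" or "nested" is dropped, a sieve prior attains $n^{-\beta/(2\beta+1)}$ in general models, without equivalence of norms or conditioning (Theorem 2).

The iterated logarithm has a simple explanation. The $j$th coefficient must be able to take the size $j^{-\beta-1/2}$ for every $\beta$, and there are about $\log j$ such orders of magnitude. By independence, the choice among them is paid for once per coordinate, at a cost of $\log\log j$ each time.

Several tools are borrowed. Summing square roots of prior masses is due to Walker, Lijoi and Prünster (2007) and Ghosal and van der Vaart (2007b). Priors on rounded parameters go back to Rissanen (1983) and Barron and Cover (1991). Superpolynomially small scales come from Agapiou and Castillo (2024), and the tail of the density (7) is modelled on the mixing law of Robbins (1970). Theorem 3 uses the comparison of prior masses of Castillo (2008), and Theorem 4 uses a risk bound in the spirit of Zhang (2006).

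Section 2 contains the general results and three examples. Section 3 treats the white noise model. The theorems are proved in the Appendix.

### Notations

We write $p_0$ and $\mathbb E_0$ for the density and expectation under the true parameter $\theta_0$, and $\Pi(\cdot|X^n)$ for posterior probabilities and expectations. The loss is a semimetric $d_n$, and $\|\cdot\|$ is the $l^2$ or $L^2$ norm. The mean of $\log(p_0/p_\theta)$ under $p_0$ is $K(p_0,p_\theta)$, and its $m$th centred absolute moment is $V_m(p_0,p_\theta)$. We set
$$\Theta_\beta(L_0)=\Big\{\theta:\sum_j j^{2\beta}\theta_j^2\le L_0\Big\},\qquad \sigma_j=j^{-\beta-1/2},\qquad \ell(x)=\log\log(x+e^e).$$
The interval $[x-h,x+h]$ is written $[x\pm h]$. The positive constants $c,C$ may change from line to line. They are uniform over $\theta_0\in\Theta_\beta(L_0)$ and over $\beta$ in a fixed interval $[\beta_1,\beta_2]\subset(0,\infty)$.

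## 2 General case

### 2.1 Assumptions

Let $\epsilon_n,\delta_n>0$, let $k_n\ge1$ be an integer, and let $\mathcal F_n\subset\Theta_{k_n}$ be measurable.

**$\mathbf H_1$ Prior mass.** For some $m\ge2$ there is a set $\mathcal A_n$ with $\Pi(\mathcal A_n)\ge e^{-n\epsilon_n^2}$ on which
$$K(p_0,p_\theta)\le n\epsilon_n^2,\qquad V_m(p_0,p_\theta)\le(n\epsilon_n^2)^{m/2}.$$

**$\mathbf H_2$ Tests against small cubes.** There are $c_1,C_1>0$ such that every nonempty $E\subset\mathcal F_n$ of $l^\infty$ diameter at most $\delta_n$ admits a test $\phi$ with
$$\mathbb E_0\phi\ \vee\ \sup_{\theta\in E}\mathbb E_\theta(1-\phi)\le C_1\exp\Big(-c_1n\inf_{\theta\in E}d_n^2(\theta,\theta_0)\Big).$$

**$\mathbf H_3$ Remaining mass.** $\pi(k>k_n)\vee\Pi(\mathcal F_n^c)\le e^{-4n\epsilon_n^2}$.

**Remark 1.** Conditions $\mathbf A_3$ and $\mathbf A_4$ of AGR require $d_n(\theta,\theta')\le D_0k_n^{D_1}\|\theta-\theta'\|^{D_2}$, and tests with errors $e^{-c_1nd_n^2(\theta_0,\theta_1)}$ against the balls $\{d_n(\theta,\theta_1)<\zeta d_n(\theta_0,\theta_1)\}$. With $D_2>0$ and $k_n\le n$, they imply $\mathbf H_2$ for $\delta_n=n^{-q_0}$ and $q_0$ large. Indeed, $E$ then has $d_n$-diameter less than $\zeta n^{-1/2}$. If $\inf_Ed_n(\theta,\theta_0)\ge n^{-1/2}$, the test attached to any $\theta_1\in E$ works. Otherwise $\mathbf H_2$ is trivial with $C_1=e^{c_1}$.

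### 2.2 Results

#### 2.2.1 Concentration

The coefficient laws enter through their Rényi entropies of order $1/2$:
$$\mathrm{Ent}(G,\delta)=2\log\sum_{i\in\mathbb Z}G\big([i\delta,(i+1)\delta)\big)^{1/2},\qquad \mathcal E_n=\log k_n+\max_{k\le k_n}\sum_{j\le k}\mathrm{Ent}(G_{jk},\delta_n).$$

**Theorem 1.** *Under $\mathbf H_1$–$\mathbf H_3$, any prior (1) satisfies*
$$\mathbb E_0\Pi\big(c_1nd_n^2(\theta,\theta_0)\ge5n\epsilon_n^2+\mathcal E_n\,\big|\,X^n\big)\le(n\epsilon_n^2)^{-m/2}+2(1+\sqrt{C_1})e^{-n\epsilon_n^2}.$$

*Proof.* See the Appendix.

**Remark 2.** This contains Theorem 1 of AGR, in which $-\log\pi(k)\asymp kL(k)$ with $L\le\log$. Their Lemmas 3 and 2 give $\mathbf H_1$ and $\mathbf H_3$ for a multiple of their $\epsilon_n$, with $k_n\asymp n\epsilon_n^2/L(n)$, and Remark 1 gives $\mathbf H_2$. Their tail condition on $g$ yields $\mathrm{Ent}(G_j,\delta)\le2\log(2+C\tau_j/\delta)$. Hence $\mathcal E_n\le Ck_n\log n$, which gives their squared rate $\epsilon_n^2\log n/L(n)$. To go further we need laws for which both the prior mass and the entropy cost much less than $\log n$ per coordinate.

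#### 2.2.2 Adaptation

Let $B\subset[\beta_1,\beta_2]$ be nonempty. For $\beta\in B$, let $T_\beta\subset\Theta_\beta(L_0)$ be the set of true parameters considered. We make two assumptions on the model, with constants uniform over $\beta\in B$ and $\theta_0\in T_\beta$.

**$\mathbf H_4$ Local comparison.** If $k\le n$, $\theta\in\Theta_k$ and $\max_{j\le k}|\theta_j-\theta_{0j}|\le\sigma_k$, then $K(p_0,p_\theta)\vee V_2(p_0,p_\theta)\le Cnk^{-2\beta}$.

**$\mathbf H_5$ Tests.** $\mathbf H_2$ holds on $\Theta_n$ with $\delta_n=n^{-q_0}$, for some $q_0>0$.

The parameters in $\mathbf H_4$ satisfy $\|\theta-\theta_0\|^2\le(1+L_0)k^{-2\beta}$. So $\mathbf H_4$ holds when the divergences are locally bounded by $Cn\|\theta-\theta_0\|^2$. It corresponds to Condition $\mathbf A_2'$ of AGR, the stronger form of their $\mathbf A_2$, together with the hypothesis of their Proposition 1. Condition $\mathbf H_5$ follows from their $\mathbf A_3$ and $\mathbf A_4$ when these hold on all of $\Theta_n$.

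Let $Z,S,U$ be independent, with
$$P(Z=z)\propto(1+|z|)^{-3}\ \ (z\in\mathbb Z),\qquad P(S=s)\propto(1+s)^{-3}\ \ (s=0,1,\dots),$$
and $U$ uniform on $[-1/2,1/2]$. Let $N_B(x)$ be the least number of closed intervals of length $1/\log(ex)$ that cover $B$. Consider the following priors, each with $\pi(k)\propto e^{-k\lambda(k)}$.

**(a)** $\lambda=\ell$. The $G_j$ are given by (2), where $g$ is the density of $2^SZ+U$ and $\tau_j=j^{-\ell(j)}$.

**(b)** $\lambda=1+\log N_B$. Choose a set $B_j$ of $N_B(j)$ points such that every $\beta\in B$ is within $1/\log(ej)$ of one of them. The law $G_j$ is the equal mixture of the point mass at $0$ and the law of $j^{-b-1/2}2^{-S}Z$, where $b$ is uniform on $B_j$ and independent of $(S,Z)$.

**(c)** $\lambda=1$. The law $G_{jk}$ is that of $\tau Z$, where either $\tau=2^{-(k-\lfloor\sqrt k\rfloor^2)}$ or $\tau=n^{-1/2}$.

Priors (a) and (b) are fixed and nested. The first version of (c) is fixed, and the second is nested. None of the priors depends on $L_0$ or on the model, and only (b) depends on $B$.

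**Theorem 2.** *Assume $\mathbf H_4$ and $\mathbf H_5$. For each of the priors (a), (b), (c) there is $M$ such that*
$$\sup_{\beta\in B}\sup_{\theta_0\in T_\beta}\mathbb E_0\Pi\Big(d_n(\theta,\theta_0)\ge M\big(\lambda(n)/n\big)^{\beta/(2\beta+1)}\,\Big|\,X^n\Big)\longrightarrow0.$$
*In particular, the rate is $(\log\log n/n)^{\beta/(2\beta+1)}$ for (a) and $n^{-\beta/(2\beta+1)}$ for (c).*

*Proof.* See the Appendix.

#### 2.2.3 Lower bound

The next result shows that the rate of (a) cannot be improved within its class. It assumes nothing about $\pi$ or the $G_j$.

**Theorem 3.** *For every fixed nested sieve prior there is a Lebesgue null set $\mathcal N\subset(0,\infty)$ with the following property. Let $\beta\notin\mathcal N$ and $L_0>0$, and suppose that the model satisfies*
$$K(p_{\theta_0},p_\theta)\vee V_2(p_{\theta_0},p_\theta)\le C_0n\|\theta-\theta_0\|^2\quad\text{for }\theta,\theta_0\in\Theta_n\cap\Theta_\beta(L_0).\tag{3}$$
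*Then, for some $c>0$,*
$$\limsup_{n\to\infty}\sup_{\theta_0\in\Theta_\beta(L_0)}\mathbb E_0\Pi\Big(\|\theta-\theta_0\|\ge c\,(\log\log n/n)^{\beta/(2\beta+1)}\,\Big|\,X^n\Big)=1.$$

*Proof.* See the Appendix.

### 2.3 Examples

We check $\mathbf H_4$ and $\mathbf H_5$ in three models considered by AGR. For $\mathbf H_5$ it is enough that, for some $u\in(0,1)$ and all $\theta,\theta'\in\Theta_n$ with $\|\theta-\theta'\|_\infty\le n^{-3}$,
$$\int p_0^{1-u}p_\theta^u\le Ce^{-cnd_n^2(\theta,\theta_0)},\qquad\int p_\theta^2/p_{\theta'}\le C.\tag{4}$$
To see this, pick $\theta'\in E$ and let $\phi=\mathbb I(p_{\theta'}>p_0)$. The first integral, taken at $\theta'$, bounds the errors of $\phi$ at $\theta_0$ and $\theta'$. By Cauchy–Schwarz, $\mathbb E_\theta(1-\phi)\le(C\,\mathbb E_{\theta'}(1-\phi))^{1/2}$ for all $\theta\in E$.

Below, $f_\theta=\sum_j\theta_j\psi_j$ for an orthonormal basis with $\|\psi_j\|_\infty\le C\sqrt j$, and $\Delta=f_\theta-f_{\theta_0}$. In (4) we thus have $\|f_\theta-f_{\theta'}\|_\infty\le C/n$. If the basis is uniformly bounded and $\beta_1>1/2$, then $\|f_{\theta_0}\|_\infty\vee\|\Delta\|_\infty\le C$ for the parameters in $\mathbf H_4$ and in (3). This is because $k\sigma_k\le1$ and $\Theta_\beta(L_0)$ is bounded in $l^1$. In that case the computations below also give (3).

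#### 2.3.1 Density

The observations are i.i.d. with density proportional to $e^{f_\theta}$ on $[0,1]$, and $d_n$ is the Hellinger distance. With $u=1/2$, the first integral in (4) equals $(1-d_n^2/2)^n$. The second is at most $\exp(2n\|f_\theta-f_{\theta'}\|_\infty)$. Moreover,
$$K=n\log\mathbb E_0e^{\Delta(X_1)-\mathbb E_0\Delta(X_1)},\qquad V_2=n\operatorname{Var}_0\Delta(X_1).$$
Both are at most $Cn\|\Delta\|^2$ when $f_{\theta_0}$ and $\Delta$ are bounded. For the Fourier basis, Theorem 2 therefore applies to $T_\beta=\Theta_\beta(L_0)$, for all $\beta_1>1/2$ and all $L_0$.

With Haar or periodised Daubechies wavelets, listed level by level, it applies for all $\beta_1>0$ to $T_\beta=\{\theta\in\Theta_\beta(L_0):\|f_\theta\|_\infty\le F\}$. The prior does not use $F$. Indeed, for these bases $\|\sum_{j\le k}|\psi_j|\|_\infty\le C\sqrt k$ and the partial sums of $f_{\theta_0}$ are bounded by $CF$, so $\Delta$ is again bounded in $\mathbf H_4$.

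#### 2.3.2 Regression

Let $X_i=f_\theta(i/n)+\xi_i$, $i\le n$, with independent standard Gaussian errors. Take the Fourier basis, $\beta_1>1/2$, and the empirical norm as $d_n$. Then $2K=V_2=nd_n^2(\theta,\theta_0)$. With $u=1/2$, the integrals in (4) equal $e^{-nd_n^2(\theta,\theta_0)/8}$ and $e^{nd_n^2(\theta,\theta')}$.

Write $\Delta(x)=\sum_{l\in\mathbb Z}a_le^{2\pi\mathrm ilx}$. Since $\sum_{l\equiv r\,(\mathrm{mod}\ n)}(1+|l|/n)^{-2\beta}\le C$, Cauchy–Schwarz gives
$$d_n^2(\theta,\theta_0)=\sum_{r=1}^n\Big|\sum_{l\equiv r}a_l\Big|^2\le C\sum_j(1+j/n)^{2\beta}(\theta_j-\theta_{0j})^2.$$
For $k\le n$, the weight is at most $4^\beta$ if $j\le k$, and at most $(2j/k)^{2\beta}$ if $j>k$. This proves $\mathbf H_4$.

#### 2.3.3 Nonlinear AR(1) model

Let $X_i=f_\theta(X_{i-1})+\xi_i$, $i\le n$, with independent standard Gaussian innovations, of density $\varphi$. Take the Hermite functions, which are uniformly bounded, and $\beta_1>1/2$. We use the likelihood conditional on $X_0$. This variable is independent of the innovations and has a density bounded by one, as it does under stationarity. The prior is not restricted to an $l^1$ ball.

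Let $F$ bound $\|f_{\theta_0}\|_\infty$ over the Sobolev balls. The true transition density is at least $r(y)=\varphi(|y|+F)$. We use the averaged Hellinger distance between transitions,
$$d_n^2(\theta,\theta_0)=\int\big(1-e^{-\Delta^2(y)/8}\big)r(y)\,dy.$$

Put $Y=\sum_i\Delta^2(X_{i-1})$ and $Y'=\sum_i\Delta(X_{i-1})\xi_i$, so that $\log(p_\theta/p_0)=Y'-Y/2$. We have $\mathbb E_0Y'=0$ and $\mathbb E_0Y'^2=\mathbb E_0Y\le n\|\Delta\|^2$. By Doeblin's condition, with $\varrho=1-\int r<1$,
$$|\operatorname{Cov}_0(\Delta^2(X_i),\Delta^2(X_{i+l}))|\le\varrho^l\|\Delta\|_\infty^2\|\Delta\|^2.$$
Thus $\operatorname{Var}_0Y\le Cn\|\Delta\|^2$ for bounded $\Delta$, and $\mathbf H_4$ follows.

For any $\theta\in\Theta_n$, the variable $e^{Y'/2-Y/8}$ has mean one. Cauchy–Schwarz and successive conditioning give
$$\mathbb E_0(p_\theta/p_0)^{1/4}\le(\mathbb E_0e^{-Y/8})^{1/2}\le\big(1-d_n^2(\theta,\theta_0)\big)^{(n-1)/2}.$$
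Finally, $\int p_\theta^2/p_{\theta'}\le\exp(n\|f_\theta-f_{\theta'}\|_\infty^2)$, so (4) holds.

## 3 Application to the white noise model

We now observe $X_j=\theta_{0j}+n^{-1/2}\xi_j$, $j\ge1$, with independent standard Gaussian $\xi_j$, and use the $l^2$ loss. The Gaussian formulas of Section 2.3.2 give $\mathbf H_4$, $\mathbf H_5$ and (3) for every $\beta>0$. Theorems 2 and 3 therefore match up to a constant, which we now identify. Let $\hat\theta_n$ be the coordinatewise posterior mean, and put
$$\rho_\beta(x)=\big((2\beta+1)L_0\big)^{1/(2\beta+1)}\,(2x)^{2\beta/(2\beta+1)}.$$

### 3.1 Adaptation with the exact constant

We say that $\Pi$ *pays at most* $\lambda_n$ on $B$ if, for all $L_0,\eta>0$, uniformly over $\beta\in B$ and $\theta_0\in\Theta_\beta(L_0)$,
$$\mathbb E_0\Pi\big(\|\theta-\theta_0\|^2\,\big|\,X^n\big)\le(1+o(1))\rho_\beta(\lambda_n/n),\tag{5}$$
$$\mathbb E_0\Pi\big(\|\theta-\theta_0\|^2\ge(1+\eta)\rho_\beta(\lambda_n/n)\,\big|\,X^n\big)\to0.\tag{6}$$
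By Jensen's inequality, (5) also bounds the risk of $\hat\theta_n$. In this model we can use the unimodal density
$$g_*(y)\propto\frac1{u\,\log u\,(\log\log u)^2},\qquad u=|y|+e^e.\tag{7}$$

**Theorem 4.** *Let $\pi(k)\propto e^{-kL(k)}$.*

*(i) The prior (2) with $g=g_*$, $\tau_j=j^{-\ell(j)}$ and $L=1+\log\ell$ pays at most $\log\log n$ on every interval $[\beta_1,\beta_2]\subset(0,\infty)$.*

*(ii) If $B\subset[\beta_1,\beta_2]$ is infinite, the prior with the laws $G_j$ of (b) and $L=1+\log(1+\log N_B)$ pays at most $\log N_B(n)$ on $B$.*

*Proof.* See the Appendix.

### 3.2 Lower bound with the exact constant

We say that $\Pi$ *pays at least* $\lambda_n$ on $B$ if the following holds for all $L_0>0$ and $\eta\in(0,1)$. Along some sequence of triples $(n,\beta,\theta_0)$, with $n\to\infty$, $\beta\in B$ and $\theta_0\in\Theta_\beta(L_0)$, the ball
$$\{\theta:\|\theta-\theta_0\|^2\le(1-\eta)\rho_\beta(\lambda_n/n)\}$$
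has expected posterior mass tending to zero, and contains $\hat\theta_n$ with probability tending to zero.

**Theorem 5.** *Every fixed nested sieve prior pays*

*(i) at least $\log\log n$ on $\{\beta\}$, for almost every $\beta>0$;*

*(ii) at least $\log N_B(n)$ on every infinite set $B\subset[\beta_1,\beta_2]$.*

*Proof.* See the Appendix.

For $\beta_1<\beta_2$, Theorems 4 and 5 give
$$\min_{\Pi\text{ fixed, nested}}\ \limsup_{n\to\infty}\ \sup_{\beta_1\le\beta\le\beta_2}\ \sup_{\theta_0\in\Theta_\beta(L_0)}\frac{\mathbb E_0\|\hat\theta_n-\theta_0\|^2}{\rho_\beta(\log\log n/n)}=1.$$

**Remark 3.** The price of adapting over a smaller set $B$ is its metric entropy at resolution $1/\log n$. It is $(\log2/\log3)\log\log n$ for a translate of the middle-third Cantor set, and $\log\log\log n$ for $\{1+2^{-i}:i\ge1\}$. For finite $B$, Theorem 2(b) gives the minimax rate.

## A Appendix

### A.1 Three technical lemmas

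Let $D_n=\int(p_\theta/p_0)\,d\Pi(\theta)$. The function $N_B$ is nondecreasing, and subdividing intervals shows that
$$N_B(x)\le C\log(ex),\qquad N_B(x^a)\le\lceil a\rceil N_B(x)\qquad(x,a\ge1).\tag{8}$$
The first lemma is standard (Ghosal and van der Vaart, 2007a, Lemma 10).

**Lemma 1.** *Suppose that $\Pi(\mathcal A)\ge e^{-R}$, and that $K\le R$ and $V_m\le R^{m/2}$ on $\mathcal A$. Then $D_n\ge e^{-3R}$ with probability at least $1-R^{-m/2}$.*

*Proof.* Let $Y$ be the average of $\log(p_0/p_\theta)$ under $\Pi(\cdot|\mathcal A)$. By Jensen's inequality, $D_n\ge e^{-R-Y}$ and $\mathbb E_0|Y-\mathbb E_0Y|^m\le R^{m/2}$. Since $\mathbb E_0Y\le R$, Markov's inequality gives $P_0(Y>2R)\le R^{-m/2}$. ∎

**Lemma 2.** *Let the $G_j$ be those of (a), (b) or Theorem 4(i), and let $\beta\in B$, $\theta_0\in\Theta_\beta(L_0)$. For $j\le k$,*
$$-\log G_j([\theta_{0j}\pm\sigma_k])\le\lambda_j+e_{jk},\qquad e_{jk}=C+6\log\frac{\sigma_j}{\sigma_k}+6\log\Big(1+\frac{|\theta_{0j}|}{\sigma_j}\Big),$$
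*and $\sum_{j\le k}e_{jk}\le Ck$. The sequence $\lambda_j$ is nondecreasing and depends only on the prior. In the three cases, respectively, $\lambda_j\le C\ell(j)$, $\lambda_j=\log N_B(j)$ and $\lambda_j\sim\log\log j$.*

*Proof.* We have $\sum_{j\le k}\log(k/j)\le k$, and $\sum_{j\le k}|\theta_{0j}|/\sigma_j\le k\sqrt{L_0}$ by Cauchy–Schwarz. This bounds $\sum_je_{jk}$. It remains to prove
$$G_j([x\sigma_j\pm h\sigma_j])\ge c\,e^{-\lambda_j}h^6(1+|x|)^{-6}\qquad(x\in\mathbb R,\ 0<h\le1),\tag{9}$$
which we then apply with $x=\theta_{0j}/\sigma_j$ and $h=\sigma_k/\sigma_j$. When $\tau_j=j^{-\ell(j)}$, put $r=\sigma_j/\tau_j$. Since $\ell(j)\to\infty$, we have $c\le r\le1/\tau_j$. The left side of (9) is then the integral of $g$ over $[xr\pm hr]$.

*Prior (a).* If $hr\ge1$, choose the integer $s\ge0$ with $hr/2<2^s\le hr$, and an integer $z$ nearest to $xr2^{-s}$. Then $2^sz+U\in[xr\pm hr]$, with $|z|\le2|x|/h+1/2$ and $s\le\log_2(1/\tau_j)$. The event $\{S=s,Z=z\}$ gives (9) with $\lambda_j=3\log(1+\log(1/\tau_j))\le C\ell(j)$.

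If $hr<1$, we use the bound $g(y)\ge c(1+|y|)^{-3}$, which comes from the event $\{S=0\}$. The integral is at least $chr(2+|x|/h)^{-3}$, and (9) follows again.

*Prior (b).* Choose $s\ge0$ with $h/2<2^{-s}\le h$, and $z$ nearest to $2^sx$. Then $1+s\le2/h$ and $|z|\le2|x|/h+1/2$, so
$$P(2^{-S}Z\in[x\pm h])\ge ch^6(1+|x|)^{-3}.$$
Some $b\in B_j$ has $j^{-b-1/2}/\sigma_j\in[1/e,e]$, and its component in $G_j$ has weight $1/(2N_B(j))$. Rescaling by a bounded factor changes only $c$.

*Density $g_*$.* Put $u_0=r+e^e$, $z=1+|x|$ and $v_j=\log(\tau_j^{-1}+e^e)\ge\log u_0$. On $[xr\pm hr]$ we have $|y|+e^e\le u_0z$. Also $\log(u_0z)\le z\log u_0$ and $\log\log(u_0z)\le z\log\log u_0$. The integral is therefore at least $chrz^{-4}/(u_0v_j\log^2v_j)$. As $r/u_0\ge c$, (9) holds with $\lambda_j=\log v_j+2\log\log v_j\sim\log\log j$. ∎

The third lemma says that every nested prior neglects some scales. For $A>1$, put
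$$W=W(J,\beta,A)=[A^{-1}J^{-\beta-1/2},\,AJ^{-\beta-1/2}],\qquad w(J,\beta,A)=\frac1J\sum_{j\le J}G_j(W).$$

**Lemma 3.** *Let $(G_j)$ be any sequence of probability laws.*

*(i) For almost every $\beta>0$, there are infinitely many $J$ with $w(J,\beta,\log J)\le e^{-\Lambda_J}$, where $\Lambda_J=\log\log J-2\log\log\log J$.*

*(ii) If $B\subset[\beta_1,\beta_2]$ is infinite, then for every large $J$ some $\beta_J\in B$ has $w(J,\beta_J,N_B(J))\le e^{-\Lambda_J}$, where $\Lambda_J\sim\log N_B(J)\to\infty$.*

*Proof.* (i) For fixed $y$, the set of $\beta$ such that $y\in W$ has length at most $2\log A/\log J$. By Fubini's theorem,
$$\int_0^\infty w(J,\beta,\log J)\,d\beta\le\frac{2\log\log J}{\log J}.$$
By Fatou's lemma, $\liminf_Jw(J,\beta,\log J)\log J/\log\log J$ is finite for almost every $\beta$. This implies (i).

(ii) Let $N=N_B(J)$, which tends to infinity. Take a maximal subset of $B$ whose points are more than $2\log N/\log J$ apart, and let $N'$ be its size. The corresponding windows $W(J,\beta,N)$ are disjoint, so one of them has $w\le1/N'$. By maximality, $N'$ intervals of length $4\log N/\log J$ cover $B$. Hence $N\le9N'\log N$ for large $J$. Take $\Lambda_J=\log(N/(9\log N))$. ∎

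In both cases we shall use the consequence
$$\prod_{j\le J}\big(1+e^{\Lambda_J}G_j(W)\big)\le e^J.\tag{10}$$

### A.2 Theorem 1

Assume $\mathcal E_n<\infty$. Let $R=n\epsilon_n^2$, and let $\mathcal S$ be the set in the statement. For each $k\le k_n$, partition $\Theta_k$ into the cubes $Q$ of the grid of mesh $\delta_n$. Put
$$E=Q\cap\mathcal F_n\cap\mathcal S,\qquad w_{kQ}=\pi(k)\Pi_k(Q),\qquad I_{kQ}=\pi(k)\int_E\frac{p_\theta}{p_0}\,d\Pi_k.$$
For nonempty $E$, let $\phi$ be the test given by $\mathbf H_2$. Its errors are at most $\alpha=C_1e^{-5R-\mathcal E_n}$. By Cauchy–Schwarz and Fubini,
$$\mathbb E_0I_{kQ}^{1/2}\le(\mathbb E_0\phi\ \mathbb E_0I_{kQ})^{1/2}+\big(\mathbb E_0[(1-\phi)I_{kQ}]\big)^{1/2}\le2(\alpha w_{kQ})^{1/2}.$$
Since $\Pi_k$ is a product and $\sum_{k\le k_n}\pi(k)^{1/2}\le k_n^{1/2}$, we have $\sum_{k,Q}w_{kQ}^{1/2}\le e^{\mathcal E_n/2}$. Hence $I=\sum_{k,Q}I_{kQ}$ satisfies $\mathbb E_0I^{1/2}\le2\sqrt{C_1}\,e^{-5R/2}$.

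Write $\Pi(\mathcal S|X^n)=(I+I')/D_n$. By $\mathbf H_3$, $\mathbb E_0I'\le2e^{-4R}$. As $I/D_n\le1$, on the event $\{D_n\ge e^{-3R}\}$ we have
$$\Pi(\mathcal S|X^n)\le e^{3R/2}I^{1/2}+e^{3R}I'.$$
Take expectations and apply Lemma 1. ∎

### A.3 Theorem 2

*Prior mass.* For (a) and (b), let $j_n=\lceil(n/\lambda(n))^{1/(2\beta+1)}\rceil$.

For (c) we choose $j_n\asymp n^{1/(2\beta+1)}$ so that the step $\tau$ at $k=j_n$ lies in $[c\sigma_{j_n},\sigma_{j_n}]$. If $\tau=n^{-1/2}$, take $j_n=\lfloor n^{1/(2\beta+1)}\rfloor$. For the other version, take
$$q=\lceil n^{1/(4\beta+2)}\rceil,\qquad v=\lceil(2\beta+1)\log_2(q+1)\rceil,\qquad j_n=q^2+v.$$
For large $n$ we have $q^2\le j_n<(q+1)^2$, so $\tau=2^{-v}$, which has the required size. In both versions, the multiple $\tau z$ nearest to $\theta_{0j}$ lies in $[\theta_{0j}\pm\sigma_{j_n}]$, and $1+|z|\le C(1+|\theta_{0j}|/\sigma_j)\sigma_j/\sigma_{j_n}$. So the bound of Lemma 2 holds for $G_{jk}$ at $k=j_n$, with $\lambda_j=0$.

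In all cases let $\mathcal A_n=\{\theta\in\Theta_{j_n}:\max_{j\le j_n}|\theta_j-\theta_{0j}|\le\sigma_{j_n}\}$. Lemma 2 and the choice of $\pi$ give $-\log\Pi(\mathcal A_n)\le Cj_n\lambda(n)$. Also $nj_n^{-2\beta}\le Cj_n\lambda(n)$. By $\mathbf H_4$, Condition $\mathbf H_1$ holds with $m=2$ and
$$n\epsilon_n^2=Cj_n\lambda(n),\qquad\text{so that}\qquad\epsilon_n\asymp(\lambda(n)/n)^{\beta/(2\beta+1)}.$$

*Remaining mass and tests.* Let $\gamma=1/(2\beta_2+2)$. For large $n$ we have $j_n\ge n^\gamma$, and hence $\lambda(n)\le C\lambda(j_n)$, using (8) for prior (b). Take $k_n=M_0j_n$ and $\mathcal F_n=\Theta_{k_n}$. Since $\pi(k>k_n)\le Ce^{-k_n\lambda(j_n)}$, Condition $\mathbf H_3$ holds for a large enough integer $M_0$. Eventually $k_n\le n$, so $\mathbf H_5$ gives $\mathbf H_2$.

*Entropy.* The square roots of the probabilities of the values of $(S,Z)$ are summable. So, for every $\delta$, the entropy $\mathrm{Ent}(G_{jk},\delta)$ is at most $C$ for (c) and at most $C+\log N_B(j)$ for (b).

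For (a), the law of $\theta_j$ given $(S,Z)$ charges at most $2+\tau_j/\delta_n$ grid intervals. Therefore
$$\mathrm{Ent}(G_j,\delta_n)\le C+2\log(2+\tau_jn^{q_0}).$$
This is always at most $C\log n$. For large $n$ it is at most $C$ when $j\ge n^{\gamma/2}$, because then $\tau_j\le n^{-q_0}$. The sum over $j\le k_n$ is thus at most $Cj_n$.

In all cases $\mathcal E_n\le Cn\epsilon_n^2$, and Theorem 1 concludes the proof. ∎

### A.4 Theorem 3

Let $\mathcal N$ be the exceptional set of Lemma 3(i), and let $J\to\infty$ along the integers that the lemma provides for $\beta$. Let $k_0=\min\{k:\pi(k)>0\}$. If some $G_j$ with $j\le k_0$ vanishes on a neighbourhood of $0$, then $\|\theta\|$ is bounded away from zero under the prior, and we take $\theta_0=0$.

Otherwise, fix $r>0$ with $4r^2\sum_{j\le k_0}j^{2\beta}\le L_0/2$. For each $j\le k_0$, bisect $[-r,r]$ repeatedly, each time keeping a closed half of larger $G_j$ mass. The limit point $\vartheta_j$ satisfies $G_j([\vartheta_j\pm h])\ge ch$ for $0<h\le1$. Set
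$$t=(L_0/2)^{1/2}\sigma_J,\qquad n=\lfloor\Lambda_J/(12C_0t^2)\rfloor,\qquad R=J\Lambda_J/12.$$
Let $\theta_{0j}$ equal $\vartheta_j$ for $j\le k_0$, $t$ for $k_0<j\le J$, and $0$ for $j>J$. Let $\mathcal A=\{\theta\in\Theta_{k_0}:\max_{j\le k_0}|\theta_j-\vartheta_j|\le t\}$.

For large $J$, both $\theta_0$ and $\mathcal A$ lie in $\Theta_n\cap\Theta_\beta(L_0)$, and $\Pi(\mathcal A)\ge ct^{k_0}\ge e^{-R}$. On $\mathcal A$ we have $C_0n\|\theta-\theta_0\|^2\le C_0nJt^2\le R$. By (3) and Lemma 1, $D_n\ge e^{-J\Lambda_J/4}$ with probability tending to one.

Suppose that $\|\theta-\theta_0\|^2\le Jt^2/16$ and $J$ is large. Then at least $J/2$ of the first $J$ coordinates of $\theta$ lie in $[t/2,3t/2]\subset W$. Since $0\notin W$, Markov's inequality and (10) show that this has probability at most $e^{J-J\Lambda_J/2}$ under every $\Pi_k$. The expected posterior mass of the ball is therefore at most $o(1)+e^{J-J\Lambda_J/4}$, which tends to zero.

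Finally, $n\asymp\Lambda_JJ^{2\beta+1}$ and $\Lambda_J\sim\log\log n$. Hence $Jt^2\asymp(\log\log n/n)^{2\beta/(2\beta+1)}$. ∎

### A.5 Theorem 4

Let $\lambda_n$ be as in Lemma 2. It tends to infinity, and it is equivalent to the price claimed. Write $\rho=\rho_\beta(\lambda_n/n)$ and
$$\Phi=-\frac2n\log\int e^{-n\|\theta-\theta_0\|^2/2}\,d\Pi(\theta).$$

*Step 1: $\Phi\le(1+o(1))\rho$ uniformly.* Let $J=\lceil n^{1/(2\beta+1)}\rceil\le n$, so that $n\sigma_J^2\le1$. For $j\le J$, let $I_j=\int e^{-n(y-\theta_{0j})^2/2}dG_j(y)$. Restricting the integral to $[\theta_{0j}\pm\sigma_J]$ and using Lemma 2 gives
$$-\log I_j\le1/2+\lambda_n+e_{jJ}.$$
Both priors have symmetric $G_j$ with $G_j([0\pm h\sigma_j])\ge ch$ for $h\le1$. Restricting instead to $[0\pm\sigma_J]$, and using symmetry and $\cosh\ge1$, gives
$$-\log I_j\le C+n\theta_{0j}^2/2+\log(\sigma_j/\sigma_J).$$
Moreover, $-\log\pi(J)\le JL(J)$ and $n\sum_{j>J}\theta_{0j}^2\le L_0J$. Keeping only the term $k=J$ of the prior, we obtain
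$$\Phi\le\sum_j\min(\theta_{0j}^2,t^2)+CJL(J)/n,\qquad t^2=2\lambda_n/n.$$
The last term is $o(\rho)$, because $n\rho\asymp J\lambda_n^{2\beta/(2\beta+1)}$ and $L(J)\le C\log\lambda_n$.

To bound the sum, define $x$ by $x^{2\beta+1}=(2\beta+1)L_0/t^2$. We have
$$\min(\theta_{0j}^2,t^2)\le(j/x)^{2\beta}\theta_{0j}^2+t^2\big(1-(j/x)^{2\beta}\big)_+.$$
Summing over $j$, and comparing the second part with an integral, gives the bound
$$L_0x^{-2\beta}+\frac{2\beta}{2\beta+1}t^2x=t^2x=\rho.$$

*Step 2: from $\Phi$ to the posterior.* For $\eta\in(0,1)$,
$$\Pi\big(e^{(1-\eta)n\|\theta-\theta_0\|^2/2}\,\big|\,X^n\big)=\frac T{D_n},\qquad T=\int e^{\sqrt n\langle\xi,\theta-\theta_0\rangle-\eta n\|\theta-\theta_0\|^2/2}\,d\Pi.\tag{11}$$
For $\theta\in\Theta_k$, the vector $\theta-\theta_0$ lies in a fixed subspace of dimension at most $k+1$. The exponent in $T$ is then at most $\chi_k/(2\eta)$, where $\chi_k$ is chi-squared with at most $k+1$ degrees of freedom. Hence
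$$\mathbb E_0T^{\eta/2}\le\sum_k\pi(k)^{\eta/2}\,\mathbb E_0e^{\chi_k/4}\le\sum_k\pi(k)^{\eta/2}2^{(k+1)/2}=:C_\eta,$$
which is finite because $L(k)\to\infty$.

Let $\nu$ be the probability measure proportional to $e^{-n\|\theta-\theta_0\|^2/2}d\Pi$. By Jensen's inequality,
$$\log D_n\ge-n\Phi/2+\sqrt n\,Y,\qquad Y=\int\langle\xi,\theta-\theta_0\rangle\,d\nu.$$
Here $\mathbb E_0Y=0$ and $\mathbb E_0Y^2\le\int\|\theta-\theta_0\|^2d\nu\le\Phi$. The last inequality is Jensen's, applied to $\int e^{n\|\theta-\theta_0\|^2/2}d\nu=e^{n\Phi/2}$.

Taking logarithms and expectations in (11) now gives
$$(1-\eta)\,\mathbb E_0\Pi(\|\theta-\theta_0\|^2|X^n)\le\Phi+\frac{4\log C_\eta}{\eta n}.$$
Since $n\rho\to\infty$ and $\eta$ is arbitrary, this proves (5).

The same bounds show that $\log(T/D_n)\le(1+\eta)n\rho/2$ with probability tending to one, uniformly. On that event, Markov's inequality and (11) give
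$$\Pi\Big(\|\theta-\theta_0\|^2\ge\frac{1+2\eta}{1-\eta}\rho\,\Big|\,X^n\Big)\le e^{-\eta n\rho/2}.$$
This proves (6). ∎

### A.6 Theorem 5

We treat both parts together. Let $J\to\infty$, with $\beta$, $W$ and $\Lambda=\Lambda_J$ given by the corresponding part of Lemma 3. Let $\theta_{0j}=t\,\mathbb I(j\le J)$, where $t>0$ and $t^2\sum_{j\le J}j^{2\beta}=L_0$. Then
$$t^2\sim(2\beta+1)L_0J^{-2\beta-1}.\tag{12}$$
Fix $\kappa\in(0,1/2)$ and set
$$a=\sqrt{2\Lambda},\qquad n=\lfloor(1-\kappa)^2a^2/t^2\rfloor,\qquad z=a-\sqrt n\,t\ge\kappa a,\qquad\varepsilon=\kappa^2/3.$$
For large $J$ we have $J\le n\le J^{2\beta_2+2}$, where $\beta_2=\beta$ in part (i). Thus $\Lambda\sim\log\log n$ in part (i), and $\Lambda\sim\log N_B(n)$ in part (ii), by (8).

Let $k_0=\min\{k:\pi(k)>0\}$ and $Y(\theta)=\sqrt n\sum_{k_0<j\le J}\theta_j$. We show that the posterior keeps $Y$ far below $Y(\theta_0)$.

Write Bayes' formula with likelihood ratios relative to $\theta=0$. The factors with $j\le k_0$ cancel, and the term $k=k_0$ bounds the remaining denominator below by $\pi(k_0)$. Therefore
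$$\Pi(e^{zY}|X^n)\le\frac1{\pi(k_0)}\sum_k\pi(k)\prod_{k_0<j\le k}m_j,\tag{13}$$
where, with $u=\sqrt n\,y$,
$$m_j=\int e^{u(a+\xi_j)-u^2/2}dG_j(y)\ \ (j\le J),\qquad m_j=\int e^{u\xi_j-u^2/2}dG_j(y)\ \ (j>J).$$

For all real $u$ and $\xi$,
$$u(a+\xi)-u^2/2\le\varepsilon a^2+\xi^2/\varepsilon+\Lambda\,\mathbb I(\varepsilon a\le u\le4a).\tag{14}$$
Indeed, if $u<\varepsilon a$, use $ua\le\varepsilon a^2$ and $u\xi-u^2/2\le\xi^2/2$. If $u>4a$, use $ua\le u^2/4$ and $u\xi-u^2/4\le\xi^2$. In the remaining case, bound the left side by $(a+\xi)^2/2$ and use $a\xi\le\varepsilon a^2+\xi^2/(4\varepsilon)$.

We have $a/\sqrt n\asymp\sigma_J$, and the parameter $A$ of the window $W$ tends to infinity. So, for large $J$, the condition $\varepsilon a\le u\le4a$ implies $y\in W$. By (14),
$$m_j\le e^{\varepsilon a^2+\xi_j^2/\varepsilon}\big(1+e^\Lambda G_j(W)\big)\qquad(j\le J).$$
Each of these upper bounds is at least one. Hence (13) and (10) give
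$$\Pi(e^{zY}|X^n)\le\frac1{\pi(k_0)}\exp\Big(\varepsilon a^2J+\varepsilon^{-1}\sum_{j\le J}\xi_j^2+J\Big)\sum_k\pi(k)\prod_{J<j\le k}m_j.$$
The last sum has expectation one, and $a\to\infty$. So $\Pi(e^{zY}|X^n)\le e^{2\varepsilon a^2J}$ with probability tending to one. On that event, Jensen's and Markov's inequalities give
$$Y(\hat\theta_n)\le\kappa aJ,\qquad\Pi(Y>\kappa aJ\,|\,X^n)\le e^{-\varepsilon a^2J}.$$

It remains to bound the error of any $\theta$ with $Y(\theta)\le\kappa aJ$. By Cauchy–Schwarz,
$$\sqrt{nJ}\,\|\theta-\theta_0\|\ge(J-k_0)\sqrt n\,t-Y(\theta)\ge(1-2\kappa-o(1))\,aJ.$$
Since $t^2\le2\Lambda/n$, (12) gives $J\ge(1-o(1))\big((2\beta+1)L_0n/(2\Lambda)\big)^{1/(2\beta+1)}$. Therefore
$$\|\theta-\theta_0\|^2\ge(1-2\kappa-o(1))^2\,\frac{2\Lambda J}n\ge(1-2\kappa-o(1))^2\rho_\beta(\Lambda/n).$$
Choosing $\kappa$ with $(1-2\kappa)^2>1-\eta$ completes the proof. ∎
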